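\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,theorem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}[thm]{Lemma}
\newtheorem{pr}[thm]{Proposition}
\newtheorem{df}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{cor}[thm]{Corollary}
{\theorembodyfont{\upshape}\newtheorem{examp}[thm]{Example}}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Epi}{\operatorname{Epi}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\fs}{\widehat{\partial}}
\newcommand{\sca}{\widehat{\partial}_{s}}
\newcommand{\Exc}{\mathcal{E}}
\newcommand{\ox}{\overline{x}}
\newenvironment{proof}{\noindent\textbf{Proof. }}{\hfill$\square$\bigskip}
\begin{document}

\begin{center}
\textbf{THE LIMITS OF LINEAR SCALARIZATION FOR FR\'{E}CHET SUBGRADIENTS
OF SET-VALUED MAPS}
\end{center}
\begin{center}
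Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent{\small\textbf{Abstract:} We determine when the Fr\'{e}chet
subgradients of a set-valued map into an ordered Banach space can be recognized
through scalarization by positive functionals. For a prescribed closed convex
epigraphical value, this is possible for all maps exactly when the value is
polyhedral in its closed affine hull and the quotient by the direction of this
hull has the Schur property. A finitely generated ordering cone is not enough:
in the plane, the test can fail at every point. For Lipschitz convex-valued maps
from the real line into a space of finite dimension at least two, the sets on
which it fails are exactly the Lebesgue null coanalytic sets.}

\section{Introduction}

The purpose of this work is to find how much of the Fr\'{e}chet subdifferential
of a set-valued map is captured by linear scalarization. This subdifferential
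was introduced by Durea and Strugariu \cite{DS} for the needs of set
optimization, and its calculus was developed by Durea and Florea \cite{DF,DF2}.
The sum rules in \cite{DF} rest on the following fact: if $T$ is a subgradient
of $F$ at $\ox$, then $y^{\ast}\circ T$ is a subgradient of $y^{\ast}\circ F$ at
$\ox$ for every functional $y^{\ast}$ that is positive on the ordering cone $K$.
To return from scalar conclusions to operators one needs the converse. It is
asserted in \cite[Proposition 3.1]{DF} when $F(\ox)+K$ is closed and convex and
$K$ is finitely generated.

We show that this assertion does not hold, even for $K=\R_{+}^{2}$ (the other
results of \cite{DF} use only the direct implication), and we find the condition
that is both necessary and sufficient. In a Banach space, the converse holds for
all maps with a given closed convex value $C=F(\ox)+K$ if and only if $C$ is
polyhedral in its closed affine hull and the quotient by the direction of this
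hull has the Schur property. Restricting to Lipschitz maps does not change the
answer. If $C$ is not polyhedral in this sense, the failure can be total: there
is a map with values arbitrarily close to $C$ for which every point is a local
minimizer of every scalarization, and which has no subgradient anywhere.

We then measure the set of points where the converse fails for one given
convex-valued map. From $\R^{N}$ into a separable Banach space, it holds at
almost every point of calmness. For Lipschitz maps from $\R$ into a space of
finite dimension at least two, with any pointed closed convex cone, the
exceptional sets are precisely the null coanalytic sets. In particular, they
need not be Borel. Under any modulus of continuity $\omega$ with
$\omega(t)/t\to\infty$ as $t\downarrow0$, they can have full measure, already
for maps from $\R$ into the plane.

The geometric tool behind the first group of results is a theorem of Banakh and
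Hetman \cite{BH} on sets hidden behind a convex set, together with Hoffman's
error bound \cite{Hof}. The almost everywhere result follows the scheme of
Stepanov's theorem and is in the spirit of Alexiewicz's comparison of weak and
strong derivatives of vector functions \cite{Al}. The use of nested open sets to
prescribe points of nondifferentiability goes back to Zahorski \cite{Za}, and
the coding of analytic sets by finite sequences is classical \cite{Ke}. Among
related works, \cite{DQ} gives a Rademacher theorem for another notion of
set-valued derivative, and \cite{DSt} studies the boundedness of sets as tested
by positive functionals. We know of no earlier characterization of the converse
above, or of its exceptional sets.

The material is arranged as follows. Section 2 expresses the subdifferential in
dual terms and states the two geometric results we borrow. Section 3 contains
the characterization and the maps for which scalarization fails everywhere.
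Section 4 is devoted to exceptional sets.

\bigskip

Throughout, $X\neq\{0\}$ is a real normed space, $Y$ is a real Banach space, and
$B(X,Y)$ is the space of bounded linear operators. We write $B(x,r)$ for open
balls, $D_{Y}$ for the closed unit ball, $d(\cdot,A)$ for the distance to $A$,
and $e(A,B)=\sup_{a\in A}d(a,B)$ for the excess. The Lebesgue measure of $A$ is
$|A|$, its characteristic function is $1_{A}$, and $t^{+}=\max\{t,0\}$. Also,
$\N=\{1,2,\dots\}$.

\section{Preliminaries}

Let $K\subset Y$ be a pointed closed convex cone, with positive dual cone
$K^{+}$. All set-valued maps $F:X\rightrightarrows Y$ have nonempty values, and
$\Epi F(x)=F(x)+K$. The line $\R$ is ordered by $[0,\infty)$. For $T\in B(X,Y)$
put
\[
\rho_{F}(x,u,T)=e\big(\Epi F(u),\,\Epi F(x)+T(u-x)\big).
\]

\begin{df}
The Fr\'{e}chet subdifferential of $F$ at $x$ (see \cite{DS}) is
\[
\fs F(x)=\{T\in B(X,Y)\mid\rho_{F}(x,u,T)=o(\|u-x\|)\text{ as }u\to x\}.
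\]
The set of scalar subgradients of $F$ at $x$ is
\[
\sca F(x)=\{T\in B(X,Y)\mid y^{\ast}\circ T\in\fs(y^{\ast}\circ F)(x),\
\forall y^{\ast}\in K^{+}\setminus\{0\}\}.
\]
We call $\Exc(F)=\{x\in X\mid\fs F(x)\neq\sca F(x)\}$ the exceptional set of $F$.
\end{df}

One always has $\fs F(x)\subset\sca F(x)$, by the direct part of
\cite[Proposition 3.1]{DF}. The limiting subdifferential $\partial F$ of
\cite{DF} consists of limits of Fr\'{e}chet subgradients at nearby points, so it
is empty everywhere if $\fs F$ is.

We say that $F$ has $K$-convex values if all the sets $\Epi F(x)$ are convex. It
is Lipschitz if $\rho_{F}(x,u,0)\leq L\|u-x\|$ for some $L$ and all $x,u$, and
it is calm at $x$ if $\rho_{F}(x,u,0)=O(\|u-x\|)$ as $u\to x$. For a nonempty
set $C\subset Y$ and for $y^{\ast}\in K^{+}$, define
\[
m_{C}(\cdot)=\inf_{c\in C}\langle\cdot,c\rangle,\qquad
b(C)=\{z^{\ast}\in Y^{\ast}\mid m_{C}(z^{\ast})>-\infty\},\qquad
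F_{y^{\ast}}(x)=\inf y^{\ast}(F(x)).
\]
If $C+K=C$, then $b(C)\subset K^{+}$.

\begin{lm}
\label{dual}Suppose that $C=\Epi F(x)$ is convex. Then
\begin{equation}
\rho_{F}(x,u,T)=\sup_{y^{\ast}\in b(C)\cap D_{Y^{\ast}}}
\big[F_{y^{\ast}}(x)+y^{\ast}(T(u-x))-F_{y^{\ast}}(u)\big],\label{rho}
\end{equation}
and $T\in\sca F(x)$ if and only if
\begin{equation}
\limsup_{u\to x}\frac{F_{y^{\ast}}(x)+y^{\ast}(T(u-x))-F_{y^{\ast}}(u)}
{\|u-x\|}\leq0,\quad\forall y^{\ast}\in b(C).\label{scal}
\end{equation}
\end{lm}

\begin{proof}
By separation,
$d(y,C)=\sup\{m_{C}(y^{\ast})-y^{\ast}(y)\mid y^{\ast}\in b(C)\cap D_{Y^{\ast}}\}$.
Taking the supremum over $y\in\Epi F(u)-T(u-x)$ gives (\ref{rho}). Next,
$\Epi(y^{\ast}\circ F)(u)$ is an interval, unbounded above, with infimum
$F_{y^{\ast}}(u)$. For $y^{\ast}\in b(C)$, the excess that defines
$\fs(y^{\ast}\circ F)(x)$ is therefore the positive part of the numerator in
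(\ref{scal}). For $y^{\ast}\in K^{+}\setminus b(C)$ this excess is zero.
\end{proof}

In particular, if $y^{\ast}\in b(C)$ and $F_{y^{\ast}}$ has Fr\'{e}chet
derivative $0$ at $x$, then the inequality in (\ref{scal}) means that
$y^{\ast}\circ T=0$.

\begin{df}
Let $C\subset Y$ be nonempty, closed and convex, and let $Z_{C}$ be the closed
linear span of $C-C$. We say that $C$ is relatively polyhedral if for some
(equivalently, every) $c\in C$ there are finitely many $z_{i}^{\ast}\in Y^{\ast}$
and $\alpha_{i}\in\R$, possibly none, such that
\begin{equation}
C-c=\{z\in Z_{C}\mid z_{i}^{\ast}(z)\geq\alpha_{i},\ \forall i\}.\label{poly}
\end{equation}
\end{df}

In this case Hoffman's theorem \cite{Hof} provides $\kappa>0$ such that
\begin{equation}
d(z,C-c)\leq\kappa\sum_{i}\big(\alpha_{i}-z_{i}^{\ast}(z)\big)^{+},\quad
\forall z\in Z_{C}.\label{hof}
\end{equation}
Indeed, it is enough to apply the finite dimensional statement in a complement
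of $Z_{C}\cap\bigcap_{i}\ker z_{i}^{\ast}$ in $Z_{C}$. For the opposite case we
use \cite[Theorem 1.1]{BH}, applied to a translate of $C$ that contains $0$.

\begin{thm}[Banakh and Hetman]
\label{hidden}If a nonempty closed convex subset $C$ of a Banach space $Y$ is
not relatively polyhedral, then there is a sequence $(a_{n})\subset Y\setminus C$
such that the segment $[a_{n},a_{k}]$ meets $C$ whenever $n\neq k$.
\end{thm}

Finally, a Banach space has the Schur property if its weakly null sequences are
norm null. Finite dimensional spaces and $\ell^{1}$ have this property, and
infinite dimensional reflexive spaces do not.

\section{Exact scalarization}

We begin with a map that satisfies the hypotheses of the converse in
\cite[Proposition 3.1]{DF}, but not its conclusion.

\begin{examp}
\label{disc}Let $Y$ be the Euclidean plane and $K=\R_{+}^{2}$. Put
\[
\theta_{n}=2^{-n},\qquad
z_{n}=-\frac{(\cos\theta_{n},\sin\theta_{n})}{\cos(\theta_{n}/4)},\qquad
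d_{n}=\frac{1}{\cos(\theta_{n}/4)}-1.
\]
Define $F:\R\rightrightarrows Y$ by $F(d_{n})=\conv(D_{Y}\cup\{z_{n}\})$ and
$F(x)=D_{Y}$ elsewhere. For $y^{\ast}=(\cos t,\sin t)$ with $t\in[0,\pi/2]$, the
inequality $y^{\ast}(z_{n})<-1$ means $|t-\theta_{n}|<\theta_{n}/4$, and this
happens for at most one $n$. Hence $F_{y^{\ast}}=-1$ near $0$, and
$0\in\sca F(0)$. However, $\rho_{F}(0,d_{n},0)=d_{n}$, so $0\notin\fs F(0)$.
\end{examp}

The argument in \cite{DF} tests an inclusion of sets only on generators of
$K^{+}$. This is not sufficient, because $m_{C}$ is superadditive and in general
not additive. Moreover, in infinite dimensions the dual of a finitely generated
cone is not finitely generated. These are two different obstructions, and the
next lemma treats both.

In the rest of this section, $C\subset Y$ is a nonempty closed convex set with
$C+K=C$.

\begin{lm}
\label{seq}Suppose that $C$ is not relatively polyhedral, or that $Y/Z_{C}$
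lacks the Schur property. Then there is $(z_{n})\subset Y$ such that the numbers
\[
d_{n}=d(z_{n},C),\qquad
\delta_{n}(y^{\ast})=\big(m_{C}(y^{\ast})-y^{\ast}(z_{n})\big)^{+}
\]
satisfy $0<d_{n+1}\leq d_{n}/4$ for all $n$, and
$\delta_{n}(y^{\ast})/d_{n}\to0$ for every $y^{\ast}\in b(C)$.

If $C$ is not relatively polyhedral, one can also arrange that $d_{1}$ is as
small as desired and that, for every $y^{\ast}\in b(C)$, at most one of the
numbers $\delta_{n}(y^{\ast})$ is positive.
\end{lm}

\begin{proof}
We may assume that $0\in C$. Suppose first that $C$ is not relatively
polyhedral, and take $(a_{n})$ from Theorem \ref{hidden}. The half-space
$\{y\mid y^{\ast}(y)<m_{C}(y^{\ast})\}$ is convex and misses $C$, so it contains
at most one $a_{n}$. Put $z_{n}=t_{n}a_{n}$ with $t_{n}\in(0,1]$. By continuity,
$d_{n}$ can be given any value in $(0,d(a_{n},C)]$. Since
$m_{C}(y^{\ast})\leq0$, the point $z_{n}$ lies in the above half-space only if
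$a_{n}$ does. All the assertions follow in this case.

Suppose now that $C$ has the form (\ref{poly}), with $c=0$, and that $Y/Z_{C}$
lacks the Schur property. Discard those $z_{i}^{\ast}$ that vanish on $Z_{C}$.
Each remaining one is nonconstant on $C$, so it exceeds $\alpha_{i}$ at some
point of $C$. Averaging these points gives a point $c_{0}$ interior to $C$ in
$Z_{C}$ (if none remains, take $c_{0}=0$). Choose $v_{n}\in Y$ with
$\|v_{n}\|\leq2$ and $d(v_{n},Z_{C})=1$, whose classes are weakly null in
$Y/Z_{C}$. Put $z_{n}=c_{0}+8^{-n}v_{n}$, so that
$8^{-n}\leq d_{n}\leq2\cdot8^{-n}$. If $y^{\ast}$ vanishes on $Z_{C}$, then
$\delta_{n}(y^{\ast})\leq8^{-n}|y^{\ast}(v_{n})|=o(d_{n})$. Otherwise
$y^{\ast}(c_{0})>m_{C}(y^{\ast})$, and $\delta_{n}(y^{\ast})=0$ for large $n$.
\end{proof}

Given such a sequence, we put $C_{n}=\conv(C\cup(z_{n}+K))$. Then
$C_{n}+K=C_{n}$, $b(C_{n})=b(C)$, and
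\begin{equation}
m_{C_{n}}=m_{C}-\delta_{n}\ \text{ on }b(C),\qquad
\sup_{y^{\ast}\in b(C)\cap D_{Y^{\ast}}}\delta_{n}(y^{\ast})=d_{n}.\label{Cn}
\end{equation}
We can now state the characterization.

\begin{thm}
\label{main}Let $C\subset Y$ be nonempty, closed and convex, with $C+K=C$, and
let $\ox\in X$. The following assertions are equivalent:

(i) $\fs F(\ox)=\sca F(\ox)$ for every $F:X\rightrightarrows Y$ with
$\Epi F(\ox)=C$;

(ii) the same equality holds for every Lipschitz map $F$ with closed convex
values and $\Epi F(\ox)=C$;

(iii) $C$ is relatively polyhedral and $Y/Z_{C}$ has the Schur property.

If (iii) fails, there is a map as in (ii) with $0\in\sca F(\ox)$ and
$\fs F(\ox)=\emptyset$.
\end{thm}

\begin{proof}
Clearly, (i) implies (ii). Assume (iii). After a translation, $C$ contains $0$
and has the form (\ref{poly}) with $c=0$. Take $T\in\sca F(\ox)$, a sequence
$x_{n}\to\ox$ with $t_{n}=\|x_{n}-\ox\|>0$, and any $y_{n}\in\Epi F(x_{n})$. Put
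$w_{n}=y_{n}-T(x_{n}-\ox)$. To obtain (i), we must prove that
$d(w_{n},C)=o(t_{n})$. By (\ref{scal}),
\begin{equation}
\big(m_{C}(y^{\ast})-y^{\ast}(w_{n})\big)^{+}=o(t_{n}),\quad
\forall y^{\ast}\in b(C).\label{wn}
\end{equation}
If $y^{\ast}$ vanishes on $Z_{C}$, then (\ref{wn}) applies to both $y^{\ast}$
and $-y^{\ast}$. Thus the classes of $w_{n}/t_{n}$ are weakly null in $Y/Z_{C}$.
The Schur property yields $u_{n}\in Z_{C}$ with $\|w_{n}-u_{n}\|=o(t_{n})$.
Since $m_{C}(z_{i}^{\ast})\geq\alpha_{i}$, relation (\ref{wn}) also gives
$(\alpha_{i}-z_{i}^{\ast}(u_{n}))^{+}=o(t_{n})$ for each $i$. By (\ref{hof}),
$d(u_{n},C)=o(t_{n})$, and (i) follows.

Suppose now that (iii) fails, and take $(z_{n})$ from Lemma \ref{seq}. Define
\begin{equation}
\tau_{n}(x)=\Big(1-\frac{2}{d_{n}}\,\big|\,\|x-\ox\|-d_{n}\big|\Big)^{+}.
\label{tau}
\end{equation}
The function $\tau_{n}$ is positive only on the shell
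$d_{n}/2<\|x-\ox\|<3d_{n}/2$, and these shells are pairwise disjoint. Put
\[
F(x)=\cl\big((1-\tau_{n}(x))C+\tau_{n}(x)C_{n}\big)
\]
on the $n$th shell, and $F(x)=C$ elsewhere. Then $F(x)+K=F(x)$,
$b(F(x))=b(C)$, and (\ref{Cn}) gives
\[
F_{y^{\ast}}(x)=m_{C}(y^{\ast})-\sup_{n}\tau_{n}(x)\delta_{n}(y^{\ast}),\quad
\forall y^{\ast}\in b(C).
\]
As $\delta_{n}(y^{\ast})\leq d_{n}\|y^{\ast}\|$, this function is Lipschitz with
constant $2\|y^{\ast}\|$. By (\ref{rho}), $F$ is Lipschitz. On the $n$th shell,
\[
\frac{|F_{y^{\ast}}(x)-F_{y^{\ast}}(\ox)|}{\|x-\ox\|}\leq
\frac{2\delta_{n}(y^{\ast})}{d_{n}},
\]
so $F_{y^{\ast}}$ has derivative $0$ at $\ox$. Consequently, $\sca F(\ox)$
consists of the operators $T$ with $y^{\ast}\circ T=0$ for all
$y^{\ast}\in b(C)$. In particular, it contains $0$. For any such $T$, relations
(\ref{rho}) and (\ref{Cn}) give $\rho_{F}(\ox,x,T)=d_{n}$ whenever
$\|x-\ox\|=d_{n}$. Hence $\fs F(\ox)=\emptyset$, and (ii) fails.
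\end{proof}

\begin{cor}
\label{single}(a) If $C$ contains no line, then the assertions of Theorem
\ref{main} hold if and only if $C$ is a finite dimensional polyhedron and $Y$
has the Schur property.

(b) The equality $\fs f(\ox)=\sca f(\ox)$ holds for every function $f:X\to Y$ if
and only if $K$ is finitely generated and $Y$ has the Schur property. The same
is true if only continuous functions are considered.
\end{cor}

\begin{proof}
(a) If $C$ has the form (\ref{poly}) and contains no line, then
$Z_{C}\cap\bigcap_{i}\ker z_{i}^{\ast}=\{0\}$, so $Z_{C}$ is finite dimensional.
In that case $Y$ is isomorphic to $Z_{C}\times(Y/Z_{C})$, and it has the Schur
property exactly when $Y/Z_{C}$ does.

(b) Sufficiency follows from (a), with $C=f(\ox)+K$. If the condition fails,
apply Lemma \ref{seq} to $C=K$. Since $m_{K}=0$ on $K^{+}$, multiplying $z_{n}$
by a positive number does not change $\delta_{n}(y^{\ast})/d_{n}$. We may
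therefore assume, in addition, that $z_{n}\to0$. With $\tau_{n}$ as in
(\ref{tau}), the function $f=\sum_{n}\tau_{n}(\cdot)z_{n}$ is continuous and
$f(\ox)=0$. On the $n$th shell we have $y^{\ast}\circ f\geq-\delta_{n}(y^{\ast})$
for all $y^{\ast}\in K^{+}$, whence $0\in\sca f(\ox)$. But $d(f(x),K)=d_{n}$ for
$\|x-\ox\|=d_{n}$, so $0\notin\fs f(\ox)$.
\end{proof}

Thus, in an infinite dimensional reflexive space, no pointed closed convex cone
makes the converse valid, even for continuous functions. We show next that the
lack of polyhedrality can be felt at all points simultaneously.

\begin{thm}
\label{everywhere}Suppose that $C$ is not relatively polyhedral, and let
$\varepsilon>0$. There is $F:X\rightrightarrows Y$ with closed convex values
such that, for every $x\in X$:

(i) $C\subset F(x)\subset C+\varepsilon D_{Y}$, and $e(F(u),F(x))\to0$ as
$u\to x$;

(ii) $x$ is a local minimizer of $F_{y^{\ast}}$ for every $y^{\ast}\in K^{+}$,
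and so $0\in\sca F(x)$;

(iii) $\fs F(x)=\emptyset$.
\end{thm}

\begin{proof}
Take $(z_{n})$ from the last part of Lemma \ref{seq}, with $d_{1}<\varepsilon$.
Fix $x^{\ast}\in X^{\ast}$ of norm one and rationals $p_{n}\in(0,d_{n}]$. The
closed sets
\[
H_{n}=\{x\in X\mid x^{\ast}(x)\in n\sqrt{2}+p_{n}\mathbb{Z}\}
\]
are pairwise disjoint, and every point is within $2d_{n}$ of some point of
$H_{n}$. Put $F=\cl C_{n}$ on $H_{n}$ and $F=C$ elsewhere.

By (\ref{Cn}), $e(C_{n},C)=d_{n}\to0$. For each $k$, a small neighborhood of $x$
misses those among $H_{1},\dots,H_{k}$ that do not contain $x$. This proves (i).
For $y^{\ast}\in b(C)$ there is an index $n$ such that
$F_{y^{\ast}}=m_{C}(y^{\ast})-\delta_{n}(y^{\ast})1_{H_{n}}$. This function is
minimal on $H_{n}$ and locally constant outside it. For the other
$y^{\ast}\in K^{+}$, it is identically $-\infty$. This proves (ii).

Suppose that $T\in\fs F(x)$. For all large $n$ we have $x\notin H_{n}$. Choose
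$x_{n}\in H_{n}$ with $\|x_{n}-x\|\leq2d_{n}$, and
$y_{n}^{\ast}\in b(C)\cap D_{Y^{\ast}}$ with
$\delta_{n}(y_{n}^{\ast})\geq d_{n}/2$. The function $F_{y_{n}^{\ast}}$ is
constant near $x$, so $y_{n}^{\ast}\circ T=0$. Then (\ref{rho}) gives
\[
\rho_{F}(x,x_{n},T)\geq\delta_{n}(y_{n}^{\ast})\geq\|x_{n}-x\|/4,
\]
which is a contradiction.
\end{proof}

\begin{rmk}
This map has no local ideal minimum in the sense of \cite{DF}, because the
Fermat rule $0\in\fs F(x)$ holds at such points \cite[Remark 4.4]{DF}. In the
setting of Example \ref{disc}, with $C=D_{Y}+K$, the same epigraphical map is
obtained from the compact convex values $D_{Y}$ and $\conv(D_{Y}\cup\{z_{n}\})$.
\end{rmk}

\section{Exceptional sets}

Theorem \ref{main} shows that the Lipschitz property is of no help at a
prescribed point. Nevertheless, it rules out the behavior found in Theorem
\ref{everywhere}, and calmness is already enough for this.

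\begin{thm}
\label{ae}Let $Y$ be separable and let $F:\R^{N}\rightrightarrows Y$ have
$K$-convex values. Then the set of points of $\Exc(F)$ at which $F$ is calm is
Lebesgue null.
\end{thm}

\begin{proof}
Fix $k\in\N$, a rational $\varepsilon>0$, an operator $S$ from a countable dense
subset of $B(\R^{N},Y)$, and a ball $U$ of diameter less than $1/k$, with
rational center and radius. Let $P$ be the set of $x\in U$ such that

(a) $\rho_{F}(x,u,0)\leq k\|u-x\|$ whenever $\|u-x\|<1/k$;

(b) there is $T\in\sca F(x)$ with $\|T-S\|\leq\varepsilon$.

\noindent We do not need $P$ to be measurable. Let $\widetilde{P}\supset P$ be a
measurable hull, so that all measurable subsets of $\widetilde{P}\setminus P$
are null. A ball that misses $P$ meets $\widetilde{P}$ in a null set. Hence, at
each density point $x$ of $\widetilde{P}$,
\begin{equation}
d(u,P)=o(\|u-x\|)\quad\text{as }u\to x.\label{dens}
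\end{equation}
We claim that, at each $x\in P$ that is a density point of $\widetilde{P}$,
\begin{equation}
\limsup_{u\to x}\frac{\rho_{F}(x,u,S)}{\|u-x\|}\leq\gamma\varepsilon,
\label{claim}
\end{equation}
where $\gamma$ depends only on $N$.

By (a), the cone $b(\Epi F(v))$ is the same for all $v\in P$. Let $y^{\ast}$
belong to this cone, with $\|y^{\ast}\|\leq1$. Again by (a), the restriction of
$F_{y^{\ast}}-y^{\ast}\circ S$ to $P$ is Lipschitz with constant $M=k+\|S\|$.
Extend it to a function $g$ on $\R^{N}$ with the same constant.

Suppose that $v\in P$ is a density point of $\widetilde{P}$ at which $g$ is
differentiable, and take $T$ as in (b) for $v$. By (\ref{dens}), $v$ can be
approached within $P$ from every direction. Then (\ref{scal}) forces
$\nabla g(v)=y^{\ast}\circ(T-S)$. By the theorems of Rademacher and Lebesgue,
and by the defining property of the hull, $\|\nabla g\|\leq\varepsilon$ almost
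everywhere on $\widetilde{P}$. Morrey's inequality \cite{EG}, with exponent $2N$
and $r=\|u-x\|$, now gives
\begin{align*}
|g(u)-g(x)|&\leq\gamma r\Big(\frac{1}{|B(x,r)|}\int_{B(x,r)}
\|\nabla g\|^{2N}\Big)^{1/(2N)}\\
&\leq\gamma r\Big(\varepsilon+M\Big(\frac{|B(x,r)\setminus\widetilde{P}|}
{|B(x,r)|}\Big)^{1/(2N)}\Big).
\end{align*}
By (\ref{dens}), there is $v\in P$, independent of $y^{\ast}$, with
$\|u-v\|=o(r)$. Condition (a) at $v$ yields
$F_{y^{\ast}}(u)\geq F_{y^{\ast}}(v)-k\|u-v\|$ for small $r$, whence
\[
F_{y^{\ast}}(x)+y^{\ast}(S(u-x))-F_{y^{\ast}}(u)\leq g(x)-g(u)+2M\|u-v\|
\leq\gamma\varepsilon r+o(r).
\]
The last term is uniform in $y^{\ast}$, so (\ref{rho}) gives (\ref{claim}).

There are countably many sets $P$. Remove from $\R^{N}$, for each of them, the
null set of its points that are not density points of $\widetilde{P}$. Let $x$
be a remaining point at which $F$ is calm, and let $T\in\sca F(x)$. For every
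rational $\varepsilon>0$, the point $x$ lies in a set $P$ associated with
$\varepsilon$ and with some $S$ satisfying $\|T-S\|\leq\varepsilon$. By
(\ref{claim}), the upper limit of $\rho_{F}(x,u,T)/\|u-x\|$ is at most
$(\gamma+1)\varepsilon$. Therefore $T\in\fs F(x)$.
\end{proof}

As a consequence, the Schur property is not needed almost everywhere.

\begin{cor}
Let $Y$ be separable, and let $F:\R^{N}\rightrightarrows Y$ be such that every
$\Epi F(x)$ is closed, convex and relatively polyhedral. Then $\Exc(F)$ is null.
This applies, in particular, to every function $f:\R^{N}\to Y$ when $K$ is
finitely generated.
\end{cor}

\begin{proof}
Let $\ox\in\Exc(F)$, take $T\in\sca F(\ox)$, and repeat the first part of the
proof of Theorem \ref{main}. The classes of $w_{n}/t_{n}$ are weakly null, hence
bounded, so we can choose $u_{n}\in Z_{C}$ with $\|w_{n}-u_{n}\|=O(t_{n})$. Then
(\ref{hof}) and (\ref{wn}) give $d(y_{n},C)=O(t_{n})$. Thus $F$ is calm at
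$\ox$, and Theorem \ref{ae} applies.
\end{proof}

To see how sharp Theorem \ref{ae} is, we use the following way of producing maps
into the plane. Here $\R^{2}$ carries the maximum norm and $K=\R_{+}^{2}$.

\begin{lm}
\label{plane}Let $w:\R\times[0,1]\to\R$ be such that, for every $x$, the
function $w(x,\cdot)$ is of class $C^{2}$, vanishes at $0$ and $1$, and has
second derivative bounded by $2$ in absolute value. There is
$F:\R\rightrightarrows\R^{2}$ with compact convex values such that, for all
$x,u\in\R$:

(i) $\rho_{F}(x,u,0)=\max_{\theta\in[0,1]}|w(u,\theta)-w(x,\theta)|$;

(ii) $\sca F(x)=\{0\}$ if $w(\cdot,\theta)$ has derivative $0$ at $x$ for every
$\theta$, and $\sca F(x)=\emptyset$ otherwise.
\end{lm}

\begin{proof}
Extend $w(x,\cdot)$ to an odd function on $[-1,1]$. Then
$h_{x}(\theta)=1-\theta^{2}+w(x,\theta)$ is concave and of class $C^{1}$. The
elements of norm one in $K^{+}$ are $y_{t}^{\ast}=((1+t)/2,(1-t)/2)$, where
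$t\in[-1,1]$. There is a unique point $p_{x}(\theta)\in\R^{2}$, which depends
continuously on $\theta$, such that
\[
y_{t}^{\ast}(p_{x}(\theta))=h_{x}(\theta)+h_{x}^{\prime}(\theta)(t-\theta),
\quad\forall t\in[-1,1].
\]
Put $F(x)=\conv p_{x}([-1,1])$. By concavity, $F_{y_{t}^{\ast}}(x)=h_{x}(t)$.
For $t=\pm1$ this does not depend on $x$, so $\sca F(x)\subset\{0\}$. Both
assertions now follow from Lemma \ref{dual} and the oddness of $w(x,\cdot)$.
\end{proof}

Recall from \cite{Ke} that a subset of $\R$ is analytic if it is empty or a
continuous image of $\N^{\N}$, and coanalytic if its complement is analytic.
Both classes contain the Borel sets and are stable under countable unions and
intersections. Projections of Borel sets in products of Polish spaces are
analytic.

\begin{thm}
\label{exact}Let $2\leq\dim Y<\infty$, let $K\subset Y$ be any pointed closed
convex cone, and let $E\subset\R$. The following assertions are equivalent:

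(i) $E=\Exc(F)$ for some Lipschitz map $F:\R\rightrightarrows Y$ with $K$-convex
values;

(ii) $E$ is Lebesgue null and coanalytic.

If (ii) holds, $F$ can be chosen with closed convex values, with
$\fs F(x)=\emptyset$ for all $x$, and with $0\in\sca F(x)$ for all $x\in E$. For
$Y=\R^{2}$ and $K=\R_{+}^{2}$, its values can also be taken compact.
\end{thm}

\begin{proof}
Assume (i). Then $E$ is null by Theorem \ref{ae}. The set
$Q=b(\Epi F(x))\cap D_{Y^{\ast}}$ does not depend on $x$. The function
$F_{y^{\ast}}(x)$ is upper semicontinuous in $y^{\ast}\in K^{+}$, so $Q$ is
Borel. It is also Lipschitz in $x$, uniformly for $y^{\ast}\in Q$. Denote by
$q(x,T,y^{\ast})$ the upper limit in (\ref{scal}), and put
\[
p(x,T)=\sup_{y^{\ast}\in Q}q(x,T,y^{\ast}),\qquad
r(x,T)=\limsup_{u\to x}\frac{\rho_{F}(x,u,T)}{|u-x|}.
\]
By continuity, both upper limits can be computed along rational increments
$u-x$. Hence $q$ and $r$ are Borel functions, and each set
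$\{x\mid p(x,T)\leq\alpha\}$ is coanalytic. Moreover, $p$ and $r$ are finite and
$1$-Lipschitz in $T$. Now $x\in E$ means that $p(x,T)\leq0<r(x,T)$ for some $T$.
Let $\mathcal{T}$ be a countable dense subset of $B(\R,Y)$. Since closed balls
in this space are compact,
\[
E=\bigcup_{k\in\N}\ \bigcap_{j\in\N}\ \bigcup_{T\in\mathcal{T},\,\|T\|\leq k}
\{x\mid r(x,T)\geq1/k,\ p(x,T)\leq1/j\}.
\]
This proves (ii).

Assume (ii). We first treat $Y=\R^{2}$ and $K=\R_{+}^{2}$, by constructing a
function $w$ for Lemma \ref{plane}.

\smallskip\noindent\emph{Step 1: functions of $\theta$.} Choose smooth functions
$\chi_{k}:[0,1]\to[0,1]$, $k\geq0$, with pairwise disjoint supports in
$(0,1/2)$, and points $\theta_{k}$ with $\chi_{k}(\theta_{k})=1$. Enumerate the
nonempty finite sequences of positive integers as $s_{1},s_{2},\dots$. By
induction on the length of $s_{k}$, choose smooth functions
$\psi_{k}:[0,1]\to[0,1]$ supported in $(1/2,1)$, each equal to $1$ on a
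nondegenerate compact interval $J_{k}$, as follows. The support of $\psi_{l}$
lies in $J_{k}$ if $s_{l}$ properly extends $s_{k}$. The supports of $\psi_{k}$
and $\psi_{l}$ are disjoint if neither of $s_{k},s_{l}$ extends the other.

For $\beta\in\N^{\N}$, let $\Gamma(\beta)$ be the set of those $k$ for which
$s_{k}$ is an initial segment of $\beta$. Then:

(a) for every $\theta$ there is $\beta$ with
$\{k\mid\psi_{k}(\theta)\neq0\}\subset\Gamma(\beta)$;

(b) for every $\beta$ there is $\theta_{\beta}$ with $\psi_{k}(\theta_{\beta})=1$
for all $k\in\Gamma(\beta)$, by compactness.

\noindent Fix $c_{k}\in(0,2^{-k}]$, $k\geq0$, such that
\begin{equation}
2c_{0}\|\chi_{0}\|_{C^{2}}+\sum_{k\geq1}c_{k}
\big(\|\chi_{k}\|_{C^{2}}+\|\psi_{k}\|_{C^{2}}\big)\leq2.\label{small}
\end{equation}

\smallskip\noindent\emph{Step 2: subsets of the line.} There are open sets
$O_{1}\supset O_{2}\supset\dots\supset E$ with
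\[
|O_{k}|\leq c_{k},\qquad
\int_{O_{k+1}}\frac{dt}{d(t,\R\setminus O_{k})}\leq\frac{1}{2}.
\]
Indeed, given $O_{k}$, let $U_{j}=\{t\mid d(t,\R\setminus O_{k})>1/j\}$. Cover
the null set $E\cap U_{j}$ by an open subset of $U_{j}$ of measure at most
$c_{k+1}2^{-j}/j$, and let $O_{k+1}$ be the union of these subsets over $j\in\N$.
The integral bound implies
\begin{equation}
|J\cap O_{k+1}|\leq|J|/2\quad\text{for every compact interval }
J\not\subset O_{k},\label{half}
\end{equation}
because $d(\cdot,\R\setminus O_{k})\leq|J|$ on such an interval.

Put $G=\bigcap_{k}O_{k}$ and $R_{k}=O_{k}\setminus O_{k+1}$. The set
$G\setminus E$ is analytic. If it is empty, put $W_{k}=\emptyset$ for all $k$.
Otherwise, take a continuous surjection $\pi:\N^{\N}\to G\setminus E$ and put
\[
W_{k}=\big\{t\in\R\mid d\big(t,\{\pi(\beta)\mid k\in\Gamma(\beta)\}\big)
\leq c_{k}\big\}.
\]
By continuity, each neighborhood of $\pi(\beta)$ contains $W_{k}$ for all but
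finitely many $k\in\Gamma(\beta)$.

\smallskip\noindent\emph{Step 3: the map.} Define the nondecreasing functions
\begin{gather*}
\varphi_{0}(x)=c_{0}\int_{-\infty}^{x}e^{-|t|}\sum_{k\geq1}2^{-k}
1_{\R\setminus O_{k}}(t)\,dt,\\
\varphi_{k}(x)=|R_{k}\cap(-\infty,x]|,\qquad
\sigma_{k}(x)=|R_{k}\cap W_{k}\cap(-\infty,x]|\qquad(k\geq1),
\end{gather*}
and put
\[
w(x,\theta)=\sum_{k\geq0}\varphi_{k}(x)\chi_{k}(\theta)
+\sum_{k\geq1}\sigma_{k}(x)\psi_{k}(\theta).
\]
We have $0\leq\varphi_{0}\leq2c_{0}$ and $0\leq\sigma_{k}\leq\varphi_{k}\leq c_{k}$
for $k\geq1$. By (\ref{small}), Lemma \ref{plane} applies and provides a map
$F$. For fixed $\theta$, either a single $\chi_{k}$ contributes to $w$, or only
the $\psi_{k}$ do. As the sets $R_{k}$ are pairwise disjoint, $w(\cdot,\theta)$
is $1$-Lipschitz. Hence $F$ is Lipschitz.

\smallskip\noindent\emph{Step 4: the subgradients.} Let $x\notin G$, say
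$x\notin O_{k}$. By (\ref{half}), for $0<t<1$,
\[
\varphi_{0}(x+t)-\varphi_{0}(x)\geq c_{0}e^{-|x|-1}2^{-k-2}t.
\]
Since $w(\cdot,\theta_{0})=\varphi_{0}$, we get $\sca F(x)=\emptyset$, and so
$\fs F(x)=\emptyset$.

Let $x\in G$, and let $I_{k}$ be the closure of the component of $O_{k}$ that
contains $x$. Then $|I_{k}|\leq c_{k}$, and (\ref{half}) gives
$|I_{k}\cap R_{k}|\geq|I_{k}|/2$. Thus $\varphi_{k}=w(\cdot,\theta_{k})$
increases by at least $|I_{k}|/2$ on $I_{k}$. One of the endpoints $x_{k}$ of
$I_{k}$ therefore satisfies
\begin{equation}
|\varphi_{k}(x_{k})-\varphi_{k}(x)|\geq|x_{k}-x|/2>0.\label{slope}
\end{equation}
Since $x_{k}\to x$, Lemma \ref{plane} shows that $\fs F(x)=\emptyset$. It
remains to find $\sca F(x)$.

If $x\in G\setminus E$, write $x=\pi(\beta)$. For $k\in\Gamma(\beta)$ we have
$I_{k}\subset W_{k}$, so (\ref{slope}) also holds for $\sigma_{k}$. All the
terms of $w(\cdot,\theta_{\beta})$ are nondecreasing. By (b), it follows that
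(\ref{slope}) holds with $w(\cdot,\theta_{\beta})$ in place of $\varphi_{k}$,
for all $k\in\Gamma(\beta)$. Hence $\sca F(x)=\emptyset$.

Finally, let $x\in E$. For $k\geq1$, the functions $\varphi_{k}$ and
$\sigma_{k}$ are constant near $x$, because $x\in O_{k+1}$. Also
$\varphi_{0}^{\prime}(x)=0$, because the integrand defining $\varphi_{0}$ is
continuous and zero at $x$. This shows that $w(\cdot,\theta)$ has derivative $0$
at $x$ when $\theta\leq1/2$, and for every $\theta$ when $G=E$. In the remaining
case, take $\beta$ as in (a). Since $\pi(\beta)\neq x$, some interval around $x$
meets $W_{k}$ for only finitely many $k\in\Gamma(\beta)$. Thus $w(\cdot,\theta)$
is constant near $x$. We conclude that $\sca F(x)=\{0\}$, and so $\Exc(F)=E$.

\smallskip\noindent\emph{Step 5: other spaces and cones.} Since $K$ is pointed,
$K^{+}$ contains two linearly independent functionals. They define a surjection
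$\Lambda:Y\to\R^{2}$ with $\Lambda(K)\subset\R_{+}^{2}$. Put
$H(x)=\Lambda^{-1}(F(x)+\R_{+}^{2})$. These sets are closed and convex, with
$H(x)+K=H(x)$ and $b(H(x))=\Lambda^{\ast}(\R_{+}^{2})$. Moreover,
$\rho_{H}(x,u,T)=\rho_{F}(x,u,\Lambda\circ T)$ when $\R^{2}$ carries the
quotient norm. Hence $H$ is Lipschitz and $\fs H$ is empty everywhere, while
$T\in\sca H(x)$ if and only if $\Lambda\circ T\in\sca F(x)$. The map $H$ has the
required properties.
\end{proof}

\begin{rmk}
(i) The Cantor set contains coanalytic sets that are not Borel \cite{Ke}. So
there is a Lipschitz map into the plane, with compact convex values, for which
the set of points having a scalar subgradient is not Borel.

(ii) Take $E=\mathbb{Q}$. Passing to the limit along rationals gives
$0\in\partial(y^{\ast}\circ F)(x)$ for all $x\in\R$ and
$y^{\ast}\in K^{+}\setminus\{0\}$, whereas $\partial F(x)=\emptyset$ for all $x$.
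Thus the scalarization rule for limiting subgradients
\cite[Proposition 3.15]{DF} has no converse at any point of this Lipschitz map.

(iii) We do not characterize the exceptional sets of maps defined on $\R^{N}$
with $N\geq2$.
\end{rmk}

We end by showing that the calmness in Theorem \ref{ae} cannot be replaced by a
H\"{o}lder condition of exponent less than one, or by any modulus of the
following kind.

\begin{pr}
Let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing, with
$\omega(t)/t\to\infty$ as $t\downarrow0$, and let $K=\R_{+}^{2}$. There is
$F:\R\rightrightarrows\R^{2}$ with compact convex values such that
$\rho_{F}(x,u,0)\leq\omega(|u-x|)$ for $u\neq x$, $\fs F(x)=\emptyset$ for every
$x$, and $0\in\sca F(x)$ for almost every $x$.
\end{pr}

\begin{proof}
Fix $c>0$. Choose positive numbers $p_{0}\leq c,\ p_{1},p_{2},\dots$ such that
$p_{j}/p_{j+1}$ is an even integer not less than $4$, and
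$\omega(t)\geq3\cdot2^{j}t$ for $0<t\leq p_{j}$. Put $g_{0}(x)=x$. On each
interval between consecutive points of $p_{j+1}\mathbb{Z}$, where $g_{j}$ is
affine, define $g_{j+1}$ by keeping the values at the endpoints, doubling the
slope on the first half, and making the function constant on the second half.
The slopes of $g_{j}$ are $0$ and $2^{j}$, and the latter occurs on a proportion
$2^{-j}$ of the line. All subsequent functions are nondecreasing and agree with
$g_{j}$ on $p_{j+1}\mathbb{Z}$. Since $2^{j}p_{j+1}\to0$, they converge
uniformly to a continuous function $g$. This function is locally constant at
almost every point, satisfies $g(x+p_{0})=g(x)+p_{0}$, and
\[
0\leq g(x+t)-g(x)\leq2^{j}(t+2p_{j+1})\leq\omega(t)\quad
\text{for }p_{j+1}\leq t\leq p_{j}.
\]
It follows that $\phi_{c}(x)=d(g(x),p_{0}\mathbb{Z})$ takes values in
$[0,p_{0}/2]$, has modulus of continuity $\omega$, and is locally constant at
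almost every point. It attains both $0$ and $p_{0}/2$ on each interval
$[x,x+p_{0}]$. So for every $x$ there is $u$ with
\begin{equation}
0<|u-x|\leq c,\qquad|\phi_{c}(u)-\phi_{c}(x)|\geq|u-x|/4.\label{osc}
\end{equation}

Take $\chi_{k}$ and $c_{k}$ from Step 1 of the previous proof, and apply Lemma
\ref{plane} to $w(x,\theta)=\sum_{k\geq1}\phi_{c_{k}}(x)\chi_{k}(\theta)$. We
obtain a map with $\rho_{F}(x,u,0)=\sup_{k}|\phi_{c_{k}}(u)-\phi_{c_{k}}(x)|$.
This gives the required modulus and, by (\ref{osc}), the emptiness of $\fs F(x)$
for every $x$. At almost every $x$, each $\phi_{c_{k}}$ is locally constant, and
then so is each $w(\cdot,\theta)$. At these points $0\in\sca F(x)$.
\end{proof}

\end{document}
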